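# Round Complexity of Strongly Convex Federated Learning on UAV-Pooled Data: Least Squares Is Not the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract—**In data-driven Federated Learning (FL), Unmanned Aerial Vehicles (UAVs) collect data from Points of Interest (PoIs) and train separately on what they have pooled. We ask how many rounds this takes for smooth strongly convex losses with condition number $\kappa$. Route constraints are arbitrary, gradients are exact, and local computation is free.

Let $v$ be the least worst-case mean squared error with which one random route can linearly estimate an average over all PoIs. In high dimension, every randomized algorithm needs $\Omega(\sqrt{\kappa v}/\log\kappa)$ rounds, however many UAVs it has. If the fleet can visit all PoIs in one round, we match this bound up to logarithms for least squares with a smooth convex penalty. We also match it for general losses whenever nonnegative weights attain $v$ up to a constant.

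Plain least squares escapes the bound. Suppose each UAV may pool any $c=(1-\beta)M$ of $M$ equally weighted PoIs, with $0<\beta\le1/2$ and at least $1/\beta$ UAVs. Up to logarithms, including that of the dimension, least squares takes $1+\beta\sqrt{\kappa/c}$ rounds, while general losses take $1+\sqrt{\beta\kappa/c}$. On a specially constructed fleet with exponentially many PoIs, least squares reaches constant accuracy in two rounds, while a shared convex penalty forces $\Omega(\sqrt\kappa/\log^3\kappa)$ rounds in the same dimension.

**Index Terms—**Federated Learning, Unmanned Aerial Vehicles, Round Complexity, Coded Computation

## I. INTRODUCTION

Classical FL ties each dataset to one trainer. The OFL-UD² framework [1] removes this tie. Data stay at PoIs, and in every round a scheduler decides which PoIs each UAV will pool and train on. The schedule thus controls the heterogeneity of the trainers, and the central question of [1] is how it affects training.

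That work bounds the training error by a sum of gradient statistics over the visited PoIs. The bound does not tend to zero with the number of rounds, and it ignores which PoIs share a UAV. We ask instead for the least number of rounds that any schedule and any training rule can achieve.

Two difficulties arise. First, batteries, storage and terrain can produce almost any family of feasible routes, whereas known lower bounds are built for particular allocations. Second, the server sees many models trained on different pools, and it may combine them into something that no single UAV could approach. For quadratic losses this really happens, so the usual quadratic hard instances cannot give the right answer.

Our contributions, for smooth strongly convex losses with exact gradients, are as follows:

- We prove a high-dimensional lower bound for every route family and every randomized algorithm. It depends on one number $v$ and does not weaken as the fleet grows (Theorem 1).
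- For fleets that can cover all PoIs quickly, we match it up to logarithms for penalized least squares. For general losses we obtain the same upper bound with a nonnegative version of $v$. The schedule does not depend on the data (Theorem 2).
- We show that parallel UAVs can accelerate plain least squares polynomially. We give the rate up to logarithms for large pools (Theorem 3), and a fleet on which the gap is nearly the full factor $\sqrt\kappa$ (Theorem 4).

## II. RELATED WORKS

Earlier work falls into two groups.

**Round complexity:** Arjevani and Shamir [2] proved a $\sqrt\kappa$ lower bound for fixed disjoint datasets. Lee et al. [3] obtained the rate $\sqrt{\kappa/c}$, up to logarithms, for $c$ randomly allocated functions per machine. Both lower bounds use quadratics and restrict the algorithm.

Woodworth and Srebro [4] treated general randomized algorithms for finite sums, and Novoselov et al. [5] treated reusable independent samples. Yi et al. [6] analyzed proximal steps on arbitrarily sampled cohorts, with convergence to a neighborhood. With noisy gradients, quadratics are known to be easier than general losses [7]. We know of no earlier matching bounds for separate trainers with arbitrary pools, and no earlier separation of our kind with exact gradients.

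**Estimation and coding:** The number $v$ is a variant of the worst-case estimation error of Chen, Valiant and Valiant [8]. Our general algorithm combines the local correction of DANE [9], recursive regularization [10], [11] and accelerated proximal steps [12]. The gates in our lower bound are related in spirit to the wall function of [13].

Our least-squares schemes draw on gradient coding [14], coded computation [15], [16] and bias extrapolation [17]. Coded computation gives workers encoded combinations of the data. Here each UAV holds only raw data from its own route.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. System Overview

There are $M$ PoIs, with known weights $\pi_m>0$ that sum to one. PoI $m$ has an unknown expected loss $f_m:\mathbb R^d\to\mathbb R$. The objective $F=\sum_m\pi_mf_m$ has minimizer $x^*$ and minimum $F^*$.

A *fleet* is a family of feasible assignments $(A_1,\dots,A_N)$ of PoI sets to $N$ UAVs. A *pool* is any set that occurs in a feasible assignment. Let $\tau$ be the least number of rounds needed to visit every PoI. Each round has three steps.

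**Step 1: Scheduling.** The server picks a feasible assignment and broadcasts any message.

**Step 2: Collection and Local Training.** UAV $n$ makes up to $K$ adaptive queries. A query names a point $x$ and real weights $w$ supported on $A_n$, and returns $\sum_mw_m\nabla f_m(x)$. The UAVs do not communicate during this step.

**Step 3: Aggregation.** Each UAV uploads any message and discards its data.

All choices may be adaptive and randomized, and arithmetic is exact. The budget $K$ is arbitrary, but it is fixed before the dimension is chosen. Exact gradients model PoIs with abundant data.

### B. Problem Formulation

**Assumption 1.** As in [1], every $f_m$ is $L$-smooth and $\nu$-strongly convex. We take $\kappa=L/\nu\ge2$.

A problem is *least squares* if every $f_m$ is quadratic. It is *penalized least squares* if $f_m=q_m+\psi$, where each $q_m$ is a convex quadratic and $\psi$ is a common convex function. In that case a query also returns $\nabla\psi(x)$.

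Fix $\epsilon\le1/25$. An algorithm *solves* a problem if, with probability at least $2/3$, its output satisfies
$$F(\hat x)-F^*\le\epsilon\,(F(0)-F^*).$$

**Definition 1 (Route variance).** A *design* is a random vector $w\in\mathbb R^M$ with finitely many values, each supported on a pool. Its *error* is the least $p$ such that
$$\mathbb E\Big(\sum_m(w_m-\pi_m)a_m\Big)^2\le p\sum_m\pi_ma_m^2\qquad\text{for all }a\in\mathbb R^M.\tag{1}$$
Let $v$ be the infimum of the errors of all designs, and let $v_+$ be the infimum over nonnegative designs.

The design $w=0$ shows that $v\le v_+\le1$. Summing over coordinates extends (1) to vectors $a_m$.

**Definition 2 (Witness).** Vectors $g_1,\dots,g_M$ form a *witness of value $p$* if $\sum_m\pi_m\|g_m\|^2\le1$ and, for every pool $S$, the mean $\bar g=\sum_m\pi_mg_m$ has squared distance at least $p$ from $\operatorname{span}\{g_m:m\in S\}$.

By (1), such a witness implies $v\ge p$. Below, $C$ denotes absolute constants that may change from line to line.

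## IV. CONVERGENCE AND ANALYSIS

**Theorem 1.** *For every fleet and every $K$, an algorithm that solves all penalized least-squares problems of a dimension $d\ge d_0$ needs*
$$\Omega\big(\sqrt{\kappa v}/\log\kappa\big)$$
*rounds, where $d_0=N^2K(\kappa M)^{O(\log\kappa)}$. Given a witness of value $p$ in $\mathbb R^s$, the same holds with $(p,s)$ in place of $(v,M)$.*

The bound applies in particular to the whole class in Assumption 1. The fleet size and the amount of local training affect only the dimension.

The proof, in Appendix A, passes a signal through tensor powers of a witness. After $O(\log\kappa)$ layers, whatever one UAV can compute is almost orthogonal to the signal. A convex gate then blocks such weak signals entirely. The server can open the gate by combining uploads, but doing so costs a round.

## V. ALGORITHM DESIGN

### A. Problem Transformation

Write $B(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. A *$\mu$-step* receives $y$, $\nabla F(y)$, a center $\bar x$ and $\lambda\in[\mu,5\mu]$. It returns $x$ with
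$$\mathbb E\|\nabla F(x)+\lambda(x-\bar x)\|^2\le2\mu\,\mathbb EB(y,x).\tag{2}$$

**Lemma 1.** *If $\mu\ge\nu$, then $O(\sqrt{\mu/\nu}\log(1/\epsilon))$ $\mu$-steps, and as many gradients of $F$, give expected error at most $(\epsilon/10)(F(0)-F^*)$.*

A gradient of $F$ costs $\tau$ rounds. It remains to implement a $\mu$-step with small $\mu$.

### B. Proximal Steps by Pooled Training

Given a draw $w$ from a nonnegative design, a UAV approximates $\nabla F$ by
$$\hat g(x)=\nabla F(y)+\sum_mw_m\big(\nabla f_m(x)-\nabla f_m(y)\big).\tag{3}$$

For penalized least squares we also allow signed designs. Put $H_m=\nabla^2q_m$ and $\hat H=\sum_mw_mH_m$. At regularization level $\lambda_j$, the UAV uses
$$\hat g(x)=\nabla F(y)+\nabla\psi(x)-\nabla\psi(y)+\max(\hat H,-\lambda_j/2)(x-y),\tag{4}$$
where the maximum acts on eigenvalues.

**Algorithm 1: A proximal step**

1. Set $J=\lceil\log_2\kappa\rceil$, $\lambda_j=2^j\lambda$ and $\bar x_0=\bar x$.
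2. For $j=0,\dots,J$, spend one round as follows:
   - Draw a fresh $w$ and send a UAV to a pool containing its support.
   - Let it solve $\hat g(x_j)+\lambda_j(x_j-\bar x_j)=0$ for $x_j$.
   - Set $\bar x_{j+1}=(\bar x_j+x_j)/2$.
3. Return $x_J$.

**Theorem 2.** *In every dimension, penalized least squares can be solved in*
$$O\big((\tau+\log\kappa)(1+\sqrt{\kappa v})\log^2\kappa\,\log(1/\epsilon)\big)$$
*rounds. The same holds for all losses satisfying Assumption 1, with $v_+$ in place of $v$. The schedule is independent of the data, and $K$ depends only on the design and $\kappa$.*

When $\tau=O(\log\kappa)$, Theorems 1 and 2 determine the round complexity of penalized least squares up to logarithms, for every route family. In this regime, neither adaptive PoI selection nor more UAVs with the same pools can improve the worst case by more than logarithmic factors.

### C. Coded Weights for Least Squares

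For quadratic losses, $k$ local gradient steps produce a polynomial in the weights $w$. The server can therefore interpolate between UAVs.

Let $G\le N$, and label the PoIs with $G$-th roots of unity $\zeta_m$. For each $G$-th root of unity $t$, let one UAV train with the complex weights
$$w_m(t)=(1-t\zeta_m)/M.\tag{5}$$
This UAV can skip every PoI with $\zeta_m=1/t$. Averaging the resulting models cancels the terms of orders $1,\dots,G-1$ in $t$. The constant term is the result of training on all the data.

**Theorem 3.** *Let $\pi$ be uniform, and let each UAV choose any set of at most $c=(1-\beta)M$ PoIs, where $0<\beta\le1/2$ and $N\ge1/\beta$. Least squares can be solved, with $K=\mathrm{poly}(\kappa)$, in*
$$\big(1+\beta\sqrt{\kappa/c}\,\big)\,\mathrm{polylog}(\kappa dM)\log(1/\epsilon)$$
*rounds. In dimension $\mathrm{poly}(M,N,K,\kappa)$, every algorithm needs $\Omega(\beta\sqrt{\kappa/c}/\log(N\kappa))$ rounds.*

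The gap between the two loss classes can be almost as large as accelerated gradient descent permits.

**Theorem 4.** *For every sufficiently large $\kappa$, there are a dimension $d=\kappa^{O(\log\kappa)}$ and a fleet with $N=O(\sqrt\kappa\log\kappa)$, $M=e^{\mathrm{poly}(\kappa)}$ and $\tau=1$ such that, in dimension $d$:*

1. *least squares is solved to accuracy $\epsilon=1/\kappa$ in two rounds, with $K=O(N)$;*
2. *penalized least squares needs $\Omega(\sqrt\kappa/\log^3\kappa)$ rounds, even for $\epsilon=1/25$ and $K=\lfloor\kappa^{\log\kappa}\rfloor$.*

## VI. EVALUATION ON SPECIFIC FLEETS

### A. Capacity Constraints

**Corollary 1.** *Let $\pi$ be uniform, and let each of $N\ge M/c$ UAVs choose any set of at most $c=(1-\beta)M<M$ PoIs. In high dimension, the round complexity under Assumption 1 is $1+\sqrt{\beta\kappa/c}$, up to factors polylogarithmic in $\kappa/\epsilon$.*

*Proof.* Here $\tau=1$. Weights $1/c$ on a uniformly random $c$-set have error
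$$V=\frac{M-c}{c(M-1)}\in[\beta/c,\,2\beta/c],$$
and $V\le1$.

Let $h_m$ be the unit vertices of a centered regular simplex, and put $g_m=(\sqrt V,h_m)/\sqrt{1+V}$. A combination of $c$ vertices with total weight $t$ has squared norm at least $t^2V$. So the witness has value at least
$$\min_t\frac{((1-t)^2+t^2)V}{1+V}\ge\frac V4.$$
Thus $V/4\le v\le v_+\le V$, and Theorems 1 and 2 apply. ∎

For example, take $M$ UAVs that each skip one PoI. Up to logarithms, they need $1+\sqrt\kappa/M$ rounds in general and $1+\sqrt\kappa/M^{3/2}$ rounds for least squares.

Now confine $N\ge2$ UAVs to fixed disjoint districts of $c$ PoIs each. Treating each district as one PoI in the witness gives $v\ge1/4$. For $\kappa\ge c$, free reassignment therefore saves a factor of about $\sqrt c$. Both fleets visit every PoI in every round, so the utility and the convergence bound of [1] cannot distinguish them.

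### B. Energy Constraints

Let the pools be the sets that can be toured from one base with energy at most $E$, under any metric flight cost. Hovering is included by adding half of each endpoint's hovering cost to every distance. The next result shows that general losses attain the rate of Theorem 2 for $v$, given $O(\log M)$ times the battery.

**Corollary 2.** *For $M\ge2$, $v_+(CE\log M)\le10\,v(E)$.*

*Proof.* Take a design for budget $E$ that satisfies (1) with $0<p\le1$. Testing (1) with $a_m=\mathbb Ew_m/\pi_m-1$ gives $\sum_m\pi_ma_m^2\le p$. Hence the PoIs with $\mathbb Ew_m<\pi_m/2$ have total weight at most $4p$. Call the others good.

For a nonempty set $A$ of good PoIs, $\mathbb Ew(A)\ge\pi(A)/2$ and $\mathbb Ew(A)^2\le2\pi(A)^2+2p\pi(A)$. By Cauchy–Schwarz, the support of $w$ meets $A$ with probability at least $\min(1,\pi(A)/p)/16$.

Let $X$ be the set of good PoIs among $n=\lceil1/p\rceil$ independent draws from $\pi$. Then $X$ meets any set with at most $32$ times the probability that the support of $w$ does.

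Every metric on $M+1$ points is dominated by a random tree metric with expected stretch $O(\log M)$ [18]. Fix a tree in which the expected tour of the support of $w$ costs $O(E\log M)$. A tour in a tree pays twice for each edge that separates a visited PoI from the base. So the expected tour of $X$ also costs $O(E\log M)$.

Giving each good draw weight $1/n$ yields error at most $1/n+4p\le5p$. Conditioning on the tour costing at most twice its mean at most doubles this error. ∎

## VII. CONCLUSION

For fleets that cover all PoIs quickly, the estimation error of a single route governs the round complexity of penalized least squares. Plain least squares can be much easier, because separately trained models can be interpolated.

Three questions are left open here: the gap between $v$ and $v_+$ for general losses on arbitrary routes, the sharp dependence on $\tau$, and the effect of sampling noise. We also do not address the cost of computing a good design.

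## APPENDIX

### A. Proof of Theorem 1

We begin with two lemmas.

**Lemma 2 (Duality).** *There is a witness of value $v$ in $\mathbb R^M$. From any witness of value $p>0$ in a space $U$, one obtains a unit vector $u\in U$ and orthogonal projectors $P_m$ on $U$ such that:*

*(a) $p\,uu^\top\preceq\sum_m\pi_mP_m$;*

*(b) for every pool $S$, the projection of $u$ on $V_S=\sum_{m\in S}\operatorname{range}P_m$ has squared norm at most $1/2$.*

*Proof.* Put $\omega_m=(w_m-\pi_m)/\sqrt{\pi_m}$. The error of a design is the maximum of $\mathbb E\,\omega^\top Q\omega$ over the compact convex set of matrices $Q\succeq0$ with unit trace. By the minimax theorem, some such $Q$ has $\omega^\top Q\omega\ge v$ for every $w$ supported on a pool. Writing $Q_{mm'}=\sqrt{\pi_m\pi_{m'}}\langle g_m,g_{m'}\rangle$ gives the witness.

Now take a witness of value $p$, and put $u=\bar g/\|\bar g\|$. Let $T$ scale $u$ by $\sqrt p/\|\bar g\|\le1$ and fix $u^\perp$. Let $P_m$ project on the span of $Tg_m$. For every $y$,
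$$\sqrt p\,\langle u,y\rangle=\sum_m\pi_m\langle Tg_m,P_my\rangle,$$
so Cauchy–Schwarz gives (a).

For a pool $S$, choose $z$ orthogonal to all $g_m$ with $m\in S$, such that $\langle z,\bar g\rangle=1$ and $\|z\|^2\le1/p$. Then $T^{-1}z$ is orthogonal to $V_S$, has inner product $1/\sqrt p$ with $u$, and has squared norm at most $2/p$. This gives (b). ∎

**Lemma 3 (Hidden rotation).** *Let $\mathcal E$ be a Euclidean space, $e\in\mathbb R^D$ a unit vector, and $O$ a Haar orthogonal map of $\mathcal E\otimes\mathbb R^D$. An algorithm makes at most $Q$ adaptive calls. We track a subspace $\mathcal K\subseteq\mathcal E$, initially zero. There are two kinds of call:*

*(i) name $b\in\mathcal E$ and receive $O(b\otimes e)$, after which $\mathcal K$ becomes $\mathcal K+\mathbb Rb$;*

*(ii) name a linear map $A$ of $\mathcal E$ and a vector $x$, and receive $O(A\otimes I)O^\top x$, after which $\mathcal K$ becomes $\mathcal K+A\mathcal K$.*

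*For $\eta>0$, with probability at least $1-Q\dim\mathcal E/(\eta^2D)$, there is a subspace $Y\subseteq\mathbb R^D$ with $\|P_Ye\|\le\eta$ such that every named $x$ satisfies*
$$O^\top x\in\mathcal K\otimes e+\mathcal E\otimes Y.$$

*Proof.* Reveal $O$ only as needed. If it has been revealed on a subspace $W$, it is conditionally a uniform isometry from $W^\perp$ to $(OW)^\perp$.

When $x\notin OW$ is named, the preimage of its new component has a uniform direction in $W^\perp$. Generate that direction by projecting a fresh standard Gaussian $\dim\mathcal E\times D$ matrix on $W^\perp$, and add it to $W$. After either kind of call, add the preimage of the answer to $W$.

Let $Y$ be spanned by the rows of all $Q$ Gaussian matrices. Every $A\otimes I$ preserves $\mathcal E\otimes Y$, so induction gives $W\subseteq\mathcal K\otimes e+\mathcal E\otimes Y$. The law of $Y$ is rotation invariant, so $\mathbb E\|P_Ye\|^2\le Q\dim\mathcal E/D$. Markov's inequality finishes the proof. ∎

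**The instance.** Take $U,u,P_m,p$ from Lemma 2. For $R\ge1$, set
$$k=\lceil2\log_2(16R)\rceil,\qquad\eta=\frac1{16R},\qquad\alpha=\frac p{Rk}.$$
We show that $R$ rounds do not suffice if $(Rk)^2\le\kappa p/960$. Since at least one round is always needed, this proves the theorem.

Put $\mathbf u=u^{\otimes k}$ and $\mathcal E=\mathbb R\oplus(U^{\otimes k})^{\oplus k}$. There are $R+1$ stages, each a copy of $\mathcal E\otimes\mathbb R^D$. Stage $i$ has variables $z_i\in\mathbb R^D$ and $y_{i,1},\dots,y_{i,k}\in U^{\otimes k}\otimes\mathbb R^D$. Write $y_{i,0}=\mathbf u\otimes z_i$, and let $P_m^{(j)}$ apply $P_m$ to the $j$-th tensor factor. Define
$$\mathcal C=\{(y,z):\|y\|\le1,\ \|z\|\le1,\ \langle\mathbf u\otimes e,y\rangle-\langle e,z\rangle\le4\eta\},$$
$$q_m^0=\frac12\sum_{i,j}\|P_m^{(j)}(y_{i,j}-y_{i,j-1})\|^2,\qquad
\psi^0=\frac\alpha2\|z_1-e\|^2+\frac12\sum_{i=1}^Rd_i^2.$$
Here $d_i=\operatorname{dist}((y_{i,k},z_{i+1}),\mathcal C)$, and we call the term $d_i^2/2$ *gate $i$*.

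These functions are convex, $q^0_m$ is $4$-smooth, and $\psi^0$ is $1$-smooth. With $L'=(L-\nu)/5\ge L/10$, the losses
$$f_m=L'(q_m^0+\psi^0)+\frac\nu2\|x\|^2$$
form a penalized least-squares problem satisfying Assumption 1. Rotate each stage by an independent Haar map $O_i$.

**At most one gate opens per round.** Consider an ideal execution in which, during round $r$, the linear constraint is deleted from all gates $i\ge r$. Fix a round $r$, one UAV and a stage $i\ge r$. Let $S$ be the UAV's pool in that round, and condition on the other rotations.

We simulate all earlier rounds, followed by this UAV's part of round $r$, using $O(RNK)$ calls of Lemma 3 on $O_i$. Each query needs three calls of kind (ii): a weighted sum of the Hessians of the $q_m^0$, and the projections on the blocks $z_i$ and $y_{i,k}$.

If $i>r$, no call of kind (i) is needed, so $\mathcal K=0$.

If $i=r$, one call of kind (i) at the start of round $r$ reveals $e$ in the block $z_r$. This suffices to differentiate gate $r-1$, or the term $\|z_1-e\|^2$ when $r=1$. After that call, only Hessians with $m\in S$ are used. These Hessians and the block projections preserve the subspace
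$$\mathbb R\oplus\bigoplus_{j=1}^kV_S^{\otimes j}\otimes U^{\otimes(k-j)},$$
which therefore contains $\mathcal K$. By Lemma 2(b), the projection of $\mathbf u$ on its last block has norm at most $2^{-k/2}\le\eta$.

Take $D=N^2K\,\mathrm{poly}(R)\dim\mathcal E$. By a union bound, with probability at least $1/2$, the conclusion of Lemma 3 holds for all these choices and for stage $R+1$ of the output. Splitting $\mathbb R^D=Y\oplus Y^\perp$, we see that every query of round $r$ satisfies
$$|\langle\mathbf u\otimes e,y_{i,k}\rangle|\le2\eta\|y_{i,k}\|,\qquad|\langle e,z_{i+1}\rangle|\le\eta\|z_{i+1}\|\qquad(r\le i\le R).$$

Projection on the two unit balls only rescales these blocks, so the projected point already satisfies the deleted constraint. The real and ideal executions therefore coincide. The output also satisfies $|\langle e,z_{R+1}\rangle|\le\eta\|z_{R+1}\|\le\eta(1+d_R)$.

**The output is far from optimal.** At gate $i$,
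$$\langle\mathbf u\otimes e,y_{i,k}\rangle-\langle e,z_{i+1}\rangle\le4\eta+\sqrt2d_i.$$
Telescoping along the chain gives
$$\frac12\le\|z_1-e\|+\sum_{i\le R,\;j}\langle\mathbf u\otimes e,y_{i,j-1}-y_{i,j}\rangle+2\sum_id_i.$$

Let $h=\sum_m\pi_mq_m^0+\psi^0$. Lemma 2(a) and Cauchy–Schwarz yield
$$\frac14\le\Big(\frac1\alpha+\frac{Rk}p+4R\Big)\,2h(\hat x)\le\frac6\alpha h(\hat x).$$
Since $F(0)=L'\alpha/2$, we get $F(\hat x)\ge F(0)/12$.

The point with all $z_i=e$ and all $y_{i,j}=\mathbf u\otimes e$ has $h=0$. Hence $0\le F^*\le2\nu Rk\le F(0)/24$, and the output is not accurate enough. For some fixed rotations, the algorithm thus fails with probability at least $1/2$.

The dimension is $(R+1)D\dim\mathcal E$, which is within the stated bound. Additional coordinates can be given the loss $\nu\|x\|^2/2$. ∎

### B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Put $a=\sqrt{\nu/\mu}$, $\gamma=a/\nu$, $\Gamma_k=1+ak$ and $s_0=x_0$. For $1\le k\le\lceil3/a\rceil$, obtain $x_k$ from a $\mu$-step with
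$$y=x_{k-1},\qquad\lambda=\Gamma_k\mu,\qquad\bar x=(\Gamma_{k-1}x_{k-1}+as_{k-1})/\Gamma_k.$$
Then set $s_k=s_{k-1}-\gamma g_k$, where $g_k=\nabla F(x_k)$.

Let $\theta_k$ be the residual in (2), and put $z_k=(\Gamma_kx_k-\Gamma_{k-1}x_{k-1})/a$. Since $a\gamma=1/\mu$, we have $z_k=s_k+\gamma\theta_k$. With $\Delta_k=F(x_k)-F^*$, convexity gives
$$\Gamma_k\Delta_k\le\Gamma_{k-1}\big(\Delta_{k-1}-B(x_{k-1},x_k)\big)+a\langle g_k,z_k-x^*\rangle.$$
Expanding squares gives
$$a\langle g_k,z_k-x^*\rangle\le\frac\nu2\big(\|s_{k-1}-x^*\|^2-\|s_k-x^*\|^2\big)+\frac{\|\theta_k\|^2}{2\mu}.$$

By (2), the expectation of $\Gamma_k\Delta_k+\frac\nu2\|s_k-x^*\|^2$ does not increase. Its initial value is at most $2\Delta_0$, and the final $\Gamma_k$ is at least $4$. So the expected error halves. Restarting $O(\log(1/\epsilon))$ times proves the lemma. ∎

To prove Theorem 2, fix a design that satisfies (1) with $p=v_++1/\kappa$ in case (3), or $p=v+1/\kappa$ in case (4). Define a metric $\rho$ in the two cases by
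$$\rho(x,y)^2=\sum_m\pi_m\|\nabla f_m(x)-\nabla f_m(y)\|^2,\qquad
\rho(x,y)^2=\frac L2\langle x-y,(H+\nu I)(x-y)\rangle,$$
respectively, where $H=\sum_m\pi_mH_m$. In both cases,
$$\nu^2\|x-y\|^2\le\rho(x,y)^2\le2L\,B(y,x).\tag{6}$$
Symmetrizing gives $\rho(x,y)^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L^2\|x-y\|^2$.

Let $x_j^\circ$ be the zero of $\Theta_j(x)=\nabla F(x)+\lambda_j(x-\bar x_j)$, and put $r_j=\lambda_j\|x_j-x_j^\circ\|$.

**Lemma 4 (One local solve).** *If $\lambda\ge\nu$, then conditionally on earlier rounds, $\mathbb Er_j^2\le\delta^2\rho(x_j^\circ,y)^2$, where $\delta=C\sqrt p\log\kappa$.*

*Proof.* The local equation is $\lambda_j/2$-strongly monotone, so $r_j\le2\|\hat g(x_j^\circ)-\nabla F(x_j^\circ)\|$. The point $x_j^\circ$ does not depend on the fresh draw. In case (3), the claim thus follows from (1).

In case (4), put $\xi=x_j^\circ-y$. Let $\Pi$ be the spectral projector of $\hat H$ for $(-\infty,-\lambda_j/2)$. Clipping changes $\hat H\xi$ by at most $\|\Pi\hat H\xi\|$. Hence
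$$\|\hat g(x_j^\circ)-\nabla F(x_j^\circ)\|\le2\|(\hat H-H)\xi\|+\|\Pi H\xi\|.$$
For each fixed vector $b$, (1) gives $\|(\hat H-H)b\|_{L^2}\le\sqrt{pL}\,\|H^{1/2}b\|$. This bounds the first term.

Differentiating $\Pi e^{t\hat H}e^{-tH}$ in $t$ shows that
$$\Pi=-\int_0^\infty\Pi e^{t\hat H}(\hat H-H)e^{-tH}\,dt.$$
Therefore
$$\|\Pi H\xi\|_{L^2}\le\sqrt{pL}\,\|H^{1/2}\xi\|\int_0^\infty e^{-t\nu/2}\min(L,1/t)\,dt,$$
and the integral is $O(\log\kappa)$.

Finitely many queries suffice. The design bounds $\|\hat H\|$, so the clipping function can be replaced by a polynomial with uniform error $\nu\min(1/4,\sqrt p)$. Gradient descent from $y$ can then reduce the distance to the local solution by the factor $\sqrt p\,\nu/\lambda_j$. By the left inequality in (6), these approximations change only $C$. Their cost does not depend on $d$. ∎

*Proof of Theorem 2.* Set $\mu=\nu+144J^2\delta^2L$. We check that Algorithm 1 is a $\mu$-step. Let $\varrho=\max_j\|\rho(x_j^\circ,y)\|_{L^2}$, so that $\|r_j\|_{L^2}\le\delta\varrho$.

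We have $\Theta_j(x)=\Theta_{j-1}(x)+\lambda_{j-1}(x-x_{j-1})$, so $\|\Theta_j(x_{j-1}^\circ)\|=r_{j-1}$. Strong monotonicity and the symmetrized form of (6) give
$$\|x_j^\circ-x_{j-1}^\circ\|\le r_{j-1}/\lambda_j,\qquad\rho(x_j^\circ,x_{j-1}^\circ)\le\sqrt{L/\lambda_j}\;r_{j-1}.$$
Since $\lambda_J\ge L$, also $\rho(x_J,x_J^\circ)\le\sqrt{L/\lambda}\,r_J$. Summing gives
$$\|\rho(x_j^\circ,x_J)\|_{L^2}\le4\delta\varrho\sqrt{L/\lambda}\le\varrho/2.$$
Thus $\varrho\le2\|\rho(x_J,y)\|_{L^2}$.

Next, $\|x_j-x_{j-1}\|_{L^2}\le4\delta\varrho/\lambda_j$, and summing gives $\|x_J-x_j\|_{L^2}\le4\delta\varrho/\lambda_j$. Moreover,
$$\Theta_0(x_J)=\Theta_J(x_J)-\sum_{j<J}\lambda_j(x_J-x_j),\qquad\|\Theta_J(x_J)\|\le2r_J.$$
It follows that
$$\|\Theta_0(x_J)\|_{L^2}\le(2+4J)\delta\varrho\le12J\delta\,\|\rho(x_J,y)\|_{L^2}.$$

With (6), this is (2). One step and one gradient cost $J+1+\tau$ rounds. Lemma 1 and Markov's inequality complete the proof. ∎

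### C. Proof of Theorem 3

We use two published results.

- **Tropp [19].** Let $X_i$ be fixed complex $d\times d$ matrices and $\sigma_i$ independent uniform signs. If $\|\sum X_iX_i^*\|$ and $\|\sum X_i^*X_i\|$ are at most $V$, then $\Pr(\|\sum\sigma_iX_i\|\ge t)\le2de^{-t^2/(2V)}$.
- **Crouzeix and Palencia [20].** For a matrix $A$ and a polynomial $P$, the norm $\|P(A)\|$ is at most $1+\sqrt2$ times the maximum of $|P|$ on the numerical range $\{x^*Ax:\|x\|=1\}$.

**Upper bound.** Normalize $L=1$, and write $H_m=\nabla^2f_m$ and $H=\nabla^2F$. Put
$$G=2\lfloor1/(2\beta)\rfloor,\qquad b=C\sqrt{\log(2dM)/M}.$$
If $G<C\log\kappa$ or $b>1/100$, then $1/\beta=O(\log(\kappa dM))$, and the algorithm of Corollary 1 suffices. Assume otherwise.

For each $g=0,\dots,G/2-1$, reserve $M-c$ pairs of PoIs, with all pairs disjoint. Give the two members of such a pair the labels $\pm e^{2\pi ig/G}$, in an independent random order. Unpaired PoIs receive $\zeta_m=0$.

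Each $G$-th root of unity labels exactly $M-c$ PoIs, so the weights (5) are feasible. They give the matrix $H(t)=H-tZ$, where $Z=\frac1M\sum_m\zeta_mH_m$. A UAV can multiply by $H(t)$ with $O(1)$ real queries.

For $s>0$, put $X_m=(H+s)^{-1/2}H_m(H+s)^{-1/2}/M$. Then $0\preceq X_m\preceq I/(Ms)$ and $\sum_mX_m\preceq I$. So the sum of $(X_m-X_{m'})^2$ over the pairs is at most $2I/(Ms)$. By Tropp's inequality, with probability at least $9/10$,
$$\|(H+s)^{-1/2}Z(H+s)^{-1/2}\|\le b/\sqrt s$$
for all powers of two $s\in[1/(2M),1]$. Assume this event.

For a complex unit vector $x$, let $h=x^*Hx$, and choose $s$ within a factor two below $\max(h,b^2)$. This gives $|x^*Zx|\le3b(\sqrt h+b)$. For $|t|\le2$, the number $x^*H(t)x$ therefore has a square root within $12b$ of $\sqrt h\in[0,1]$. So it equals $2\sin^2(\phi/2)$ for some $\phi$ with $|\operatorname{Im}\phi|\le Cb$.

Let $P$ have degree $k$ and satisfy $|P|\le2\kappa$ on $[0,2]$. Then $P(2\sin^2(\phi/2))$ is a trigonometric polynomial of degree $k$, so its modulus is at most $2\kappa e^{k|\operatorname{Im}\phi|}$. By [20], $\|P(H(t))\|\le6\kappa e^{Cbk}$ for $|t|\le2$.

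Averaging over the roots of unity keeps only the powers of $t$ divisible by $G$. Cauchy's estimate therefore gives
$$\Big\|\frac1G\sum_{t^G=1}P(H(t))-P(H)\Big\|\le12\kappa\,e^{Cbk}\,2^{-G}.\tag{7}$$

Set $\mu=\max\{\nu,(Cb\log\kappa/G)^2\}\le1$. For $\lambda\in[\mu,5\mu]$, Chebyshev approximation gives a real $P$ of degree $O(\mu^{-1/2}\log\kappa)$ with
$$|1-(s+\lambda)P(s)|\le1/(24\kappa)\qquad(0\le s\le2).$$
Choose the constants so that the right side of (7) is at most $12\kappa\,2^{-G/2}\le1/(144\kappa)$. The real part $\tilde P$ of the average in (7) then satisfies $\|I-(H+\lambda)\tilde P\|\le1/(12\kappa)$.

In one round, the fleet computes $x=y-\tilde Pr$, where $r=\nabla F(y)+\lambda(y-\bar x)$. The residual $\theta=r+(H+\lambda)(x-y)$ satisfies
$$\|\theta\|\le\|r\|/(12\kappa),\qquad\|r\|\le\|\theta\|+6\|x-y\|.$$
Hence $\|\theta\|\le\nu\|x-y\|$, which implies (2). Since $\tau=1$, Lemma 1 gives the upper bound.

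**Lower bound.** For $R\ge1$, take a path $x_0,\dots,x_n\in\mathbb R^D$ made of $R$ blocks of $\lceil\beta^{-1}\ln(4NR)\rceil$ links. Assign each link to an independent uniform PoI. With $\alpha=1/(nM)$ and a unit vector $e$, put
$$h_m=\frac\alpha2\|x_0-e\|^2+\frac12\sum_{i\text{ assigned to }m}\|x_i-x_{i-1}\|^2.$$

Call the path *blocking* for a schedule if, for every $r$, every UAV of round $r$ lacks a link of block $r$. For a fixed schedule, this has probability at least $3/4$.

Take $8MNR$ independent paths. By Hoeffding's inequality, fewer than half are blocking with probability at most $e^{-MNR}$. There are at most $2^{MNR}$ schedules. We can therefore fix the paths so that at least half are blocking for every schedule.

Let $f_m$ be $L'$ times the sum of $h_m$ over the paths, plus $\nu\|x\|^2/2$. Rotate each path independently, and apply Lemma 3 to each path with $\eta^2=1/2$.

For a given path, simulate the UAVs of round $r$ in increasing order of the first link they lack in block $r$. The order does not affect the execution. A UAV that lacks link $i$ preserves the span of the sites $0,\dots,i-1$. So on a blocking path, $\mathcal K$ never reaches site $n$.

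For polynomially large $D$, with probability at least $1/2$, the output has $x_n\in Y$ on every blocking path. On such a path, with $h=\frac1M\sum_mh_m$,
$$\tfrac12\le\|x_n-e\|^2\le(1/\alpha+nM)\,2h(\hat x).$$
Thus $h(\hat x)\ge h(0)/4$, and $F(\hat x)\ge F(0)/8$.

Setting every site to $e$ shows that $F^*\le F(0)/16$ whenever $n^2\le\kappa/(320M)$. In that case $R$ rounds do not suffice, which proves the bound. ∎

### D. Proof of Theorem 4

**The fleet.** Normalize $L=1$. Put $J=\lceil\log_2d\rceil$, $r=1/(8J)$, and
$$t_n=\frac{N+n}{64JN}\in(r/8,\,r/4]\qquad(1\le n\le N).$$
The PoIs are the points of $\mathbb Z_3^\ell$, equally weighted, where $\ell$ is a multiple of $96JN$ chosen below.

Let $\sigma(0),\sigma(1),\sigma(2)\in\mathbb R^2$ be unit vectors that sum to zero, and put $\varphi(m)=\ell^{-1/2}(\sigma(m_i))_{i\le\ell}$. For each $z\in\mathbb Z_3^\ell$, one feasible assignment gives UAV $n$ the slice
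$$\{m:\langle\varphi(m),\varphi(z)\rangle=t_n\}.$$
These slices are nonempty by the choice of $\ell$. One further assignment splits all PoIs among three UAVs according to $m_1$. Hence $\tau=1$.

**Part 1.** Write $H_m=\nabla^2f_m$. Expand $H_m=\sum_jH^{(j)}(m)$, where $H^{(j)}$ collects the Fourier characters with $j$ nonzero coordinates. Thus $H^{(0)}=H=\nabla^2F$.

The average Hessian on the slice at level $t$ is $\sum_j\Lambda_j(t)H^{(j)}(z)$. Here $\Lambda_j(t)=\mathbb E\,\chi_1\cdots\chi_j$, and $\chi$ is uniform among the vectors in $\{1,-1/2\}^\ell$ with mean $t$. Since $\chi_i^2=(1+\chi_i)/2$,
$$t\Lambda_j=\Big(1-\frac j\ell\Big)\Lambda_{j+1}+\frac j{2\ell}(\Lambda_j+\Lambda_{j-1}),\qquad\Lambda_0=1,\quad\Lambda_1=t.$$

This recurrence extends each $\Lambda_j$ to a polynomial on $\mathbb C$. By induction,
$$|\Lambda_j(t)|\le(2s)^j\qquad\text{if }|t|\le s\le1/4\text{ and }j\le s^2\ell.\tag{8}$$
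At the nodes, Maclaurin's inequality and $|\chi_i|=(2+\chi_i)/3$ give $|\Lambda_j(t_n)|\le(3/4)^j$ for all $j$.

We bound the $H^{(j)}$ using an idea from Pisier's bound on the Rademacher projection [21]. Draw $z$ uniformly, and let $\|X\|_{L^2}=(\mathbb E_z\|X(z)\|^2)^{1/2}$, with the operator norm inside. Parseval's identity in the Frobenius norm gives
$$\Big\|\sum_ja_jH^{(j)}\Big\|_{L^2}\le\sqrt d\,\max_j|a_j|.\tag{9}$$

For real $|t|\le1/2$, the matrix $\sum_jt^jH^{(j)}(z)$ is an average of the $H_m$. Indeed, keep each coordinate of $z$ with probability $(1+2t)/3$, and otherwise change it uniformly. So this matrix has norm at most $1$. By (9), its truncation to $j\le J$ has $L^2$ norm at most $2$.

By Bernstein's ellipse inequality, a polynomial of degree $J$ bounded by $1$ on $[-1,1]$ is bounded by $3$ on the disc of radius $1/J$. Applying this to linear functionals and using Cauchy's estimate gives
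$$\|H^{(j)}\|_{L^2}\le6(2J)^j$$
for $j\le J$. For $j>J$, the same bound follows from (9).

For a cutoff $J_1\le r^2\ell$, define $\hat H(t)=\sum_{j\le J_1}\Lambda_j(t)H^{(j)}(z)$. Let $\bar H_n$ be the average Hessian of UAV $n$. By Markov's inequality, with probability at least $4/5$,
$$\sum_j(4J)^{-j}\|H^{(j)}(z)\|\le120,\qquad\sum_n\|\bar H_n-\hat H(t_n)\|\le10N\sqrt d\,(3/4)^{J_1}.\tag{10}$$
On this event, (8) gives
$$\|\hat H(t)\|\le120\quad(|t|\le r),\qquad\|\hat H(0)-H\|\le\frac{120}r\sqrt{J_1/\ell}.$$

Choose a real polynomial $P$ of degree $k=O(\sqrt\kappa\log\kappa)$ with $|1-sP(s)|\le1/(4\kappa)$ on $[1/(2\kappa),2]$. The absolute values of its coefficients sum to at most $C^k$. So on matrices of norm at most $120$, it is bounded by $C^k$ and is $C^k$-Lipschitz.

Let $a_n$ be the Lagrange coefficients that extrapolate from $t_1,\dots,t_N$ to $0$. Their product formula gives $\sum_n|a_n|\le12^N$. Hermite's remainder formula on the circle $|t|=r$ gives
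$$\Big\|P(\hat H(0))-\sum_na_nP(\hat H(t_n))\Big\|\le C^k\prod_n\frac{t_n}{r-t_n}\le C^k3^{-N}.$$

Now choose $N=Ck$, then $J_1=C(N+J)$, and then $\ell=\mathrm{poly}(\kappa,J)$ so large that $\|\hat H(0)-H\|\le1/(16\kappa^2)$. By (10), the matrix $\tilde P=\sum_na_nP(\bar H_n)$ is within $1/(4\kappa)$ of $P(\hat H(0))$.

The symmetric matrix $\hat H(0)$ has spectrum in $[1/(2\kappa),2]$, so $\|P(\hat H(0))\|\le4\kappa$. Combining these estimates gives $\|I-\tilde PH\|\le1/\kappa$.

The first round computes $\nabla F(0)$. In the second, UAV $n$ computes $P(\bar H_n)\nabla F(0)$, and the server outputs $\hat x=-\tilde P\nabla F(0)$. Then $\|\hat x-x^*\|\le\|x^*\|/\kappa$, so $F(\hat x)-F^*\le(F(0)-F^*)/\kappa$.

**Part 2.** Take $g_m=(1,\varphi(m),\sigma(m_1))/\sqrt3\in\mathbb R^{2\ell+3}$, whose mean is $(1,0,0)/\sqrt3$. The vectors of a slice are orthogonal to $(t_n,-\varphi(z),0)$. Those with $m_1=i$ are orthogonal to $(1,0,-\sigma(i))$. So this is a witness of value $\Omega(1/J^2)$.

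Theorem 1 gives $\Omega(\sqrt\kappa/(J\log\kappa))$ rounds, provided that $d\ge N^2K(\kappa\ell)^{O(\log\kappa)}$. For large $\kappa$ and $K\le\kappa^{\log\kappa}$, this holds with $d=\lceil\kappa^{C\log\kappa}\rceil$. Then $J=O(\log^2\kappa)$, which completes the proof. ∎
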